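# A Short Proof for Radius-Minimizing Augmentation of Graphs with Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gudmundsson, Sha and Yao showed that one can optimally add $k$ edges to a metric graph so as to minimize its radius in $O((k^2b^2+kb^32^b)\,n^{2b+2})$ time, given a tree decomposition of width $b-1$. We give a short proof based on a single recurrence, and it improves the running time to $O(b\,n^{b+2}\log n)$.

The same approach gives brief proofs of their $O(n^3\log n)$ time bound for metric trees and their 3-approximation for general metric graphs.

**Keywords and phrases** graph augmentation, radius, treewidth, dynamic programming

## 1 Introduction

This paper is about choosing $k$ new edges that make the radius of a metric graph as small as possible.

A *metric graph* $G=(V,E,\ell)$ is an undirected graph with $n$ vertices and $m$ edges in which every pair of vertices has a length $|uv|=\ell(u,v)\ge 0$. Lengths are symmetric, satisfy $|uu|=0$ and the triangle inequality, and can be read in constant time. A pair of distinct vertices that is not an edge is a *shortcut*. We write $d(u,v)$ for the shortest-path distance in $G$, which is $\infty$ if there is no path. The *eccentricity* of a vertex is its largest distance to any vertex, and the *radius* is the smallest eccentricity. We use the problem names of [9].

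- PROBLEM: Metric Bounded Cost Minimum Radius Edge Addition (metric BCMR)
- INPUT: A metric graph $G=(V,E,\ell)$ and an integer $k\ge1$.
- GOAL: Find a set $F$ of at most $k$ shortcuts that minimizes the radius of $G+F=(V,E\cup F,\ell)$.

In the Graph Augmentation Eccentricity Minimization problem (GAEM) a vertex $s$ is also given, and the objective is the eccentricity of $s$ in $G+F$. Solving GAEM for all $n$ choices of $s$ and keeping the best answer solves metric BCMR. The same is true for approximations.

### Related results

Gudmundsson, Sha and Yao [9] gave a 3-approximation, a $(5/3-\epsilon)$ hardness bound, and exact algorithms for trees and for bounded treewidth. The last of these, their Theorem 12, is our main subject. It solves GAEM in $O((k^2b^2+kb^32^b)\,n^{2b+1})$ time, where $b-1$ is the treewidth, and metric BCMR in $n$ times that.

Their dynamic program stores two distances for each bag vertex, together with a shortcut budget. It enumerates the feasible distance tuples, maintains up to $2^b-1$ auxiliary tables per node, and treats join, introduce and forget nodes separately. From [9] we take the reduction to GAEM, the idea that all shortcuts can start at $s$, and the search over $n^2$ candidate values. Everything we use from that paper is proved again below.

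Labelling each vertex by the center that serves it is an established idea in location theory. On trees it leads to partitions into subtrees [1, 3] and to the connected $k$-center algorithm of Ge et al. [6]. Zhu [11, Appendix C.3] gives a quadratic dynamic program that cuts a tree into pieces and joins them to the root. Our recurrence for trees is of this known kind. Granot and Skorin-Kapov [8] treat location problems on partial $k$-trees.

The closest algorithm to ours that we know of is the $n^{O(b)}$ time algorithm of Eube and Röglin [4] for connected $k$-center. It also assigns centers to bag vertices and uses binary search. In addition, it stores a partition of each bag to keep track of connectivity, and it works through the node types of a nice tree decomposition.

### Our results

1. Given a tree decomposition of width $b-1$, GAEM can be solved in $O(b\,n^{b+1}\log n)$ time and metric BCMR in $O(b\,n^{b+2}\log n)$ time. Since $\log n\le n^b$, this implies Theorem 12 of [9] for all $k$ and $b$.
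2. The $O(n^2\log n)$ time bound for GAEM on trees and the 3-approximation for metric graphs [9, Theorems 7 and 3] each follow in a few lines.

The simplification comes from counting labels locally: a bag pays for each label that does not occur on its intersection with the parent bag. This count is never too small, so connectivity does not have to be enforced. It is exact when each label occupies a connected set, and some optimal solution has that form. The state of the dynamic program is therefore just one label per vertex. It holds no distances, budget or connectivity information, and all nodes are treated alike.

### Paper organization

Sections 2 and 3 contain the complete proof of the main result. Section 4 specializes it to trees, and Section 5 covers the 3-approximation. For completeness, Appendix A derives the hardness bound, for which we claim no simplification.

## 2 Shortcuts and labellings

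Fix the vertex $s$ and a real number $r\ge0$. Call $r$ *feasible* if at most $k$ shortcuts can be added so that $s$ has eccentricity at most $r$.

A *labelling* of $U\subseteq V$ is a map $f:U\to V$. Its *classes* are the nonempty sets $f^{-1}(u)$. A label $u$ is *valid* for a vertex $v$ if

$$|su|+d(u,v)\le r, \tag{1}$$

and, in the case $v=s$, also $u=s$. A labelling is *valid* if it gives each vertex a valid label.

▶ **Lemma 1.**

*(a) If $V$ has a valid labelling with at most $k+1$ distinct labels, then $r$ is feasible.*

*(b) If $r$ is feasible, then $V$ has a valid labelling with at most $k+1$ distinct labels in which every class is connected in $G$.*

**Proof.** (a) One of the labels is $s$. Join $s$ to each of the other labels, unless that edge already exists. This uses at most $k$ shortcuts, and by (1) every vertex is then within distance $r$ of $s$.

(b) Let $F$ witness feasibility, and take a shortest-path tree of $G+F$ rooted at $s$. Deleting the edges of $F$ from it leaves at most $k+1$ rooted trees, each a subgraph of $G$. Label every vertex by the root of its tree. Then the classes are connected in $G$, and $s$ has label $s$.

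If $v$ has label $u$, the shortest-path tree contains a path from $s$ to $v$ through $u$ of length at most $r$. The part before $u$ has length at least $|su|$ by the triangle inequality. The part after $u$ lies in $G$, so it has length at least $d(u,v)$. This gives (1). ◀

## 3 Metric BCMR on graphs with bounded treewidth

A *tree decomposition* [10] of $G$ is a tree $T$ with a *bag* $X_i\subseteq V$ at each node $i$, subject to two conditions. For each vertex, the nodes whose bags contain it form a nonempty subtree. For each edge, some bag contains both endpoints. The *width* is the largest bag size minus one. As in [9], we are given a decomposition of width $b-1$ with $O(bn)$ nodes. It need not be nice.

Root $T$ arbitrarily. Let $T_i$ be the subtree rooted at $i$, and let $V_i$ be the union of its bags. Let $Y_i$ be the intersection of $X_i$ with the bag of the parent of $i$, and let $Y_{\mathrm{root}}=\emptyset$. A vertex that occurs both inside and outside $T_i$ must occur at $i$ and at its parent. Hence:

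$$\text{a vertex of } V_i\setminus Y_i \text{ occurs only in bags of } T_i. \tag{2}$$

We may assume that $T$ has at most $n+1$ nodes. To achieve this, merge every non-root node with $X_i=Y_i$ into its parent, in $O(b^2n)$ total time. Each remaining non-root node is then the topmost node containing some vertex.

### 3.1 Counting labels

For a labelling $f$ of $V$, define

$$\mathrm{cost}(f)=\sum_{i\in T}|f(X_i)\setminus f(Y_i)|.$$

▶ **Lemma 2.** *Every labelling $f$ of $V$ satisfies $\mathrm{cost}(f)\ge|f(V)|$. Equality holds if all classes of $f$ are connected in $G$.*

**Proof.** Let $K$ be a class. Its label is counted at node $i$ exactly when $K$ meets $X_i$ and avoids $Y_i$. This happens at any node of minimum depth whose bag meets $K$. So every label is counted at least once.

Now let $K$ be connected and counted at $i$. Then $K$ contains a vertex of $V_i\setminus Y_i$. By (2), all neighbors of such a vertex lie in $V_i$. Since $K$ is connected and avoids $Y_i$, it follows that $K\subseteq V_i\setminus Y_i$. By (2) again, every bag that meets $K$ belongs to $T_i$. If $K$ is also counted at $j$, then $j\in T_i$, and by symmetry $i\in T_j$. Hence $i=j$. ◀

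▶ **Corollary 3.** *The value $r$ is feasible if and only if $V$ has a valid labelling of cost at most $k+1$.*

**Proof.** A valid labelling of cost at most $k+1$ has at most $k+1$ labels, so Lemma 1(a) applies. Conversely, the labelling in Lemma 1(b) has connected classes, so its cost is at most $k+1$. ◀

### 3.2 The decision algorithm

It remains to minimize the cost, which is a sum with one term per bag. For a valid labelling $g$ of $Y_i$, let $A_i[g]$ be the minimum of $\sum_{j\in T_i}|f(X_j)\setminus f(Y_j)|$ over all valid labellings $f$ of $V_i$ that extend $g$. A minimum over the empty set is $\infty$. Then

$$A_i[g]=\min_{h}\Big\{\,|h(X_i)\setminus h(Y_i)|+\sum_{j\text{ child of }i}A_j[\,h|_{Y_j}]\,\Big\}, \tag{3}$$

where $h$ ranges over the valid labellings of $X_i$ that extend $g$.

To see this, note that by (2) the set $V_i$ is the disjoint union of $X_i$ and the sets $V_j\setminus Y_j$ for the children $j$ of $i$. Validity is a condition on single vertices, and the terms belonging to $T_j$ depend only on the labels in $V_j$. So once $h$ is fixed, the children can be optimized independently, which is (3).

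We evaluate (3) bottom-up. The root has a single entry, namely the minimum cost, and by Corollary 3 comparing it with $k+1$ decides feasibility. Following stored minimizers down from the root gives a labelling of that cost. Lemma 1(a) turns it into shortcuts.

### 3.3 The search algorithm and running time

Since $G$ has at most $bn$ edges, $n$ runs of Dijkstra's algorithm compute all distances $d(u,v)$ in $O(bn^2\log n)$ time.

To fill the array $A_i$, go once through the at most $n^b$ labellings $h$ of $X_i$, and let each valid one update the entry $A_i[\,h|_{Y_i}]$. Checking validity and counting labels with a marker array take $O(b)$ time. Each child adds $O(b)$ time for a lookup. As $T$ has $O(n)$ nodes and edges, one feasibility test takes $O(b\,n^{b+1})$ time.

Validity depends on $r$ only through the comparisons (1). Hence the optimum, if finite, is one of the $n^2$ numbers $|su|+d(u,v)$. Sort the finite ones and find the smallest feasible one by binary search, using $O(\log n)$ tests. If none is feasible, every solution has infinite eccentricity and we return $F=\emptyset$. Repeating this for every $s$ proves the main result.

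▶ **Theorem 4.** *Let $G$ be a metric graph, given with a tree decomposition of width $b-1$ that has $O(bn)$ nodes. For every $k$, GAEM can be solved in $O(b\,n^{b+1}\log n)$ time, and metric BCMR can be solved in $O(b\,n^{b+2}\log n)$ time.*

## 4 The GAEM problem on metric trees

When $G$ is a tree, (3) can be evaluated faster by a factor of $n$. Root $G$ at $s$ and take $T=G$. Set $X_s=\{s\}$, and set $X_v=\{v,p(v)\}$ for $v\ne s$, where $p(v)$ is the parent of $v$. Then $Y_v=\{p(v)\}$, so $A_v$ is indexed by a single label $x$.

Let $B_v[u]=\sum_{w\text{ child of }v}A_w[u]$ if $u$ is valid for $v$, and let $B_v[u]=\infty$ otherwise. Node $v\neq s$ pays 1 exactly when the label of $v$ differs from that of $p(v)$. So (3) becomes

$$A_v[x]=\min\big\{B_v[x],\ 1+\min_u B_v[u]\big\},$$

and the minimum cost is $1+B_s[s]$. The inner minimum does not depend on $x$. A test therefore takes $O(n)$ time per vertex and per edge, or $O(n^2)$ in total. With the search of Section 3.3 we obtain:

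▶ **Theorem 5.** *On metric trees, GAEM can be solved in $O(n^2\log n)$ time and metric BCMR in $O(n^3\log n)$ time.*

## 5 3-approximation algorithm

The algorithm is the farthest-first procedure of [9]. Set $p_0=s$. For $i=1,\dots,k$, let $p_i$ be a vertex farthest from $s$ in the current graph, and add $(s,p_i)$ if it is a shortcut. Finally, let $p_{k+1}$ be a vertex farthest from $s$ in the resulting graph. Lemma 1 lets us apply the pigeonhole argument of Gonzalez [7] without case distinctions.

▶ **Lemma 6.** *If $r$ is feasible, then $s$ has eccentricity at most $3r$ in the resulting graph.*

**Proof.** Take the labelling of Lemma 1(b). Among $p_0,\dots,p_{k+1}$, two entries $p_i,p_j$ with $i<j$ have the same label $u$. When $p_j$ is chosen, its distance from $s$ is the eccentricity of $s$, and this distance is at most

$$|sp_i|+d(p_i,u)+d(u,p_j)\le |su|+2d(u,p_i)+d(u,p_j)\le 3r,$$

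by the triangle inequality and (1). Later additions cannot increase the eccentricity. ◀

For each $s$ we run Dijkstra's algorithm $k+1$ times on at most $m+n$ edges. With Fibonacci heaps, a run takes $O(m+n\log n)$ time [5].

▶ **Theorem 7.** *Metric BCMR can be approximated within a factor of 3 in $O(kn(m+n\log n))$ time.*

## References

1. I. Bárány, J. Edmonds, and L. A. Wolsey. Packing and covering a tree by subtrees. *Combinatorica*, 6:221–233, 1986.
2. G. J. Chang and G. L. Nemhauser. The k-domination and k-stability problems for sun-free chordal graphs. *SIAM J. Algebraic Discrete Methods*, 5(3):332–345, 1984.
3. G. Cornuéjols, G. L. Nemhauser, and L. A. Wolsey. The uncapacitated facility location problem. In *Discrete Location Theory*. Wiley, 1990.
4. J. Eube and H. Röglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085, 2025.
5. M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34(3):596–615, 1987.
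6. R. Ge, M. Ester, B. J. Gao, Z. Hu, B. Bhattacharya, and B. Ben-Moshe. Joint cluster analysis of attribute data and relationship data: The connected k-center problem, algorithms and applications. *ACM Trans. Knowl. Discov. Data*, 2(2), 2008.
7. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38:293–306, 1985.
8. D. Granot and D. Skorin-Kapov. On some optimization problems on k-trees and partial k-trees. *Discret. Appl. Math.*, 48:129–145, 1994.
9. J. Gudmundsson, Y. Sha, and F. Yao. Augmenting graphs to minimize the radius. In *ISAAC 2021*, LIPIcs 212, pages 45:1–45:20, 2021.
10. N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms*, 7(3):309–322, 1986.
11. K. Zhu. Provably good Prim-Dijkstra revisited: New theory and a practical algorithm for a classical VLSI routing problem with LLMs. arXiv:2607.17005, 2026.

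## A Approximation hardness

A metric graph is *geometric* if its lengths are Euclidean distances. The reduction below is the one given for GAEM in [9]. In BCMR the center is free, so we add copies to ensure that another choice of center does not help. As in [9], the constructed graph is disconnected.

▶ **Theorem 8.** *For every $\epsilon>0$, it is NP-hard to approximate within a factor of $5/3-\epsilon$ either GAEM on geometric graphs in the plane, or metric BCMR on geometric graphs whose dimension is part of the input.*

**Proof.** It is NP-hard to decide whether a bipartite graph $H$ has a dominating set of size at most $q$ [2]. Take $t$ disjoint copies of $H$ in $\mathbb R^t$. Place the two sides of the $j$th copy at $e_j$ and $-e_j$, where $e_j$ is the $j$th unit vector, so that every edge has length 2. Add an isolated vertex $o$ at the origin and set $k=qt$. For GAEM take $t=1$ and $s=o$. For BCMR take $t=q+2$.

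If $H$ has a dominating set of size at most $q$, join $o$ to that set in every copy. Then $o$ has eccentricity at most 3.

Suppose that $H$ has no such set, but that $k$ shortcuts give some center $s$ an eccentricity $r<5$. Take the labelling of Lemma 1(b), and consider a copy that does not contain $s$. By (1), each vertex $v$ of this copy has a label $u$ in the same copy. Since $|su|\ge1$, we get $d(u,v)<4$, so $u$ equals $v$ or is adjacent to it. The labels thus dominate the copy, and it contains at least $q+1$ of them.

There are at most $k$ labels other than $s$. For GAEM we have found $q+1>k$ of them. For BCMR at least $q+1$ copies avoid $s$, so we have found $(q+1)^2>q(q+2)=k$ of them. Both cases are contradictory, so the optimum is at least 5.

To obtain distinct positions, move each vertex by at most $\eta$. The same argument gives the bounds $3+4\eta$ and $5-6\eta$, whose ratio exceeds $5/3-\epsilon$ for small enough $\eta$. ◀
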